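# The Rank-1 Factorization Can Make Adafactor Diverge: Sharp Thresholds for Constant Decay Rates under Symmetric Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong and Lin proved that stochastic Adafactor converges when its decay rate $\beta_2$ tends to one, and suggested that factorizing the second moment is no fundamental obstacle to convergence. We show that at a constant decay rate the factorization alone can cause divergence. We consider symmetric noise of norm at most $\sigma$, under which the unfactored method, RMSProp, converges for every constant $\beta_2$. For every constant $\beta_2<1$ and every small enough regularizer $\epsilon_1>0$, we construct a smooth convex $2\times2$ problem with additive two-point noise on which Adafactor without update clipping sends the objective to infinity. This happens almost surely, from every initial point, and for every bounded non-summable step-size schedule.

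We then locate the boundary of this failure for $\epsilon_1\le\sigma^2$ and matrices with at least two rows and columns. Up to constants depending on the matrix shape, an $\mathcal O(1/\sqrt T)$ guarantee for smooth non-convex problems holds exactly when $1-\beta_2\lesssim(\epsilon_1/\sigma^2)^{1/3}$. For oracles that are Lipschitz in mean, the sharp exponent is $1/4$.

## 1 Introduction

RMSProp [12] and Adam [7] minimize a smooth function $f:\mathbb R^{n\times m}\to\mathbb R$ by dividing each gradient entry by the root of a running average of its squares. Adafactor [11] saves memory by keeping only the row and column sums of these averages, from which it builds a rank-1 substitute.

Hong and Lin [4] analyzed Adafactor for non-convex smooth optimization. Their full-batch theorem allows arbitrary decay rates $\beta_{2,k}\in[0,1)$. Their stochastic bounds vanish only when the decay rate tends to one, and reach $\tilde{\mathcal O}(1/\sqrt T)$ for $\beta_{2,k}=1-1/k$ or $1-1/T$. They read these results as evidence that the factorization does not fundamentally hinder convergence. Decay rates bounded away from one, which are also used in practice [15], are left without a stochastic convergence guarantee.

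For general noise this gap cannot be closed, because RMSProp itself fails under skewed noise [10]. That failure says nothing about the factorization. We therefore assume symmetric noise, where RMSProp has no such problem, and ask how far the requirement $\beta_{2,k}\to1$ can be relaxed.

Write $\theta=1-\beta_2$. Our results concern Adafactor without update clipping.

- **The factorization causes divergence.** For every $\theta>0$ and every small enough $\epsilon_1$, the objective tends to infinity almost surely on a convex problem with additive symmetric two-point noise (Theorem 5.1). RMSProp converges on the same problem (Proposition 6.1).
- **There are two sharp thresholds.** For symmetric noise bounded by $\sigma$, with $m,n\ge2$ and $r=\epsilon_1/\sigma^2\le1$, Theorems 5.1, 5.2 and 6.2 give the table below. The constant $c_0>0$ depends only on $m,n$.
- **The worst-case error is of order $\theta\sigma$.** For $\theta\le c_0$ and every $\epsilon_1\le\sigma^2$, a suitable step-size drives the smallest gradient norm down to $\mathcal O(\theta\sigma)$. For small $\epsilon_1$ this order is attained.
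- **A rank-1 variance matrix does not prevent the failure.** For every $\beta_2\in(0,1)$, divergence occurs with high probability on a $2\times m$ problem with non-degenerate Gaussian noise whose entrywise variances form a rank-1 matrix (Theorem 5.3).

| Method and oracle | Rate $\mathcal O(1/\sqrt T)$ if | Divergent example if |
|---|---|---|
| RMSProp | always | never |
| Adafactor | $\theta\le c_0r^{1/3}$ | $\theta\ge100(mnr)^{1/3}$ |
| Adafactor, oracle Lipschitz in mean | $\theta\le c_0r^{1/4}$ | $\theta\ge57(mnr)^{1/4}$ |

Sections 2–4 cover related work, the setting and the algorithm. Sections 5 and 6 state the lower and upper bounds, and Section 7 explains the proof ideas. Complete proofs are in the appendix.

## 2 Additional related work

**Constant decay rates without factorization.** The counterexamples of [10] rely on rare large gradients of one sign. Convergence to a neighborhood is proved in [16] for large $\beta_2$, and in [14] under a condition linking $1-\beta_2$ to the regularizer. Dereich and Jentzen [3] bound the persistent error of RMSProp by $\mathcal O((1-\beta_2)^2)$ under a Polyak–Łojasiewicz condition, using inverse moments of the accumulator.

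The closest work on symmetry is [2]. It shows, for a class of quadratic problems with two-point data, that Adam converges to the minimizer exactly when the data are symmetric. The principle that odd monotone maps preserve descent under symmetric noise also underlies [5]. Proposition 6.1 is an instance of this known principle and serves only as a baseline.

**Memory-efficient methods.** Besides [4], Adafactor has been studied in continuous time [8]. Wei et al. [13] make the subspace method Fira diverge by correlating its scaling factors with the current gradient. As in [6, 13], our hard objectives are convex functions with a linear region. We know of no earlier divergence result for the row–column factorization under symmetric noise, nor of the thresholds above.

**Notations.** Norms are Euclidean or Frobenius, and $\odot$ is the entrywise product. For a matrix $H$, $H_i$ is its $i$-th row and $H^j$ its $j$-th column. The matrix units are $E_{ij}$, and $\mathbf 1$ is the all-ones matrix. The symbol $\mathcal O(\cdot)$ hides factors depending only on $m,n$ in explicit bounds, and problem constants when it describes a rate in $T$. The constant $K$ may change between occurrences. It may depend on $m,n,L,L',\sigma,\epsilon_1,\theta,\Delta$, but not on $T$, $\delta$ or the step-sizes.

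## 3 Problem setup

The algorithm queries a measurable oracle $g(X,Z)$ with i.i.d. samples $Z_1,Z_2,\dots$. Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$, and call $\xi=g(X,Z)-\nabla f(X)$ the noise.

**Assumptions.**

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $f^*=\inf f>-\infty$.
- **(S)** At every $X$, the matrices $\xi$ and $-\xi$ have the same law, and $\|\xi\|\le\sigma$.
- **(M)** $\mathbb E\|g(X,Z)-g(Y,Z)\|\le L'\|X-Y\|$ for all $X,Y$.

Assumption (S) implies the unbiasedness and sub-Gaussian assumptions of [4]. Assumption (M) is used only where stated. It holds for additive noise and for finite sums of smooth losses.

## 4 A review of Adafactor

For a positive matrix $V$ with row sums $R_i$, column sums $C_j$ and total $S$, put
$$p_{ij}(V)=\sqrt{\frac{S}{R_iC_j}}.$$
Starting from a deterministic $X_1$ and $V_0=0$, with $G_k=g(X_k,Z_k)$ and deterministic step-sizes $\rho_k>0$, Adafactor computes
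$$V_k=\beta_{2,k}V_{k-1}+(1-\beta_{2,k})(G_k\odot G_k+\epsilon_1\mathbf 1),\qquad U_k=G_k\odot p(V_k),\qquad X_{k+1}=X_k-\rho_kU_k. \tag{1}$$
Only the row and column sums of $V_k$ need to be stored. This is the algorithm of [4, Section 6], and as there we take $\beta_{2,1}=1/2$ and $\epsilon_1>0$.

**Constant decay.** This means $\beta_{2,k}=\beta=1-\theta$ for all $k\ge2$, with $\theta\in(0,1]$.

**The unfactored method.** By RMSProp we mean (1) with $p_{ij}(V)$ replaced by $V_{ij}^{-1/2}$. The two methods differ only in the factorization.

**Update clipping.** The clipped variant divides $U_k$ by $\max\{1,\|U_k\|/(d_k\sqrt{mn})\}$. We omit clipping unless we say otherwise.

## 5 Divergence under symmetric noise

**Theorem 5.1.** *Let $m,n\ge2$, $L,\sigma>0$, $\theta\in(0,1]$ and $mn\epsilon_1\le10^{-7}\theta^4\sigma^2$. There are a convex $f$ satisfying (A1), with $\min f=0$, and a matrix $A$ with $\|A\|=\sigma$ such that the following holds for the oracle $g(X,Z)=\nabla f(X)+ZA$, where $Z$ is a uniform sign.*

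*(a) For any decay rates in $[0,1)$, and for $k=1$ or any $k$ with $\beta_{2,k}\le1-\theta$,*
$$\mathbb E[f(X_{k+1})\mid\mathcal F_{k-1}]\ge f(X_k)+K^{-1}\rho_k\|\nabla f(X_k)\|^2.$$

*Suppose further that $\beta_{2,k}\le1-\theta$ for all $k\ge2$ and that $\bar\rho=\sup_k\rho_k<\infty$.*

*(b) If $\sum_k\rho_k=\infty$, then $f(X_k)\to\infty$ almost surely for every $X_1$.*

*(c) From a fixed $X_1$ with $f(X_1)\le\sigma^2/L$, we have $\inf_k\|\nabla f(X_k)\|\ge\theta\sigma/2000$ with probability at least $1-e^{-1/(K\bar\rho)}$.*

The oracle satisfies (S) and (M). Part (b) includes runs started at a minimizer. It also holds with update clipping whenever $d_k\to\infty$, as in [4, Theorem 7.1].

**Hyper-parameter setups.** Take $m=n=2$ and the default $\epsilon_1=10^{-30}$ of [11]. For $\beta_2=0.999$, the theorem applies to every $\sigma\ge10^{-5}$. For the increasing schedule $\beta_{2,k}=1-k^{-c}$ of [4], part (a) shows that $\mathbb Ef(X_k)$ is non-decreasing for
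$$k\le\big(10^{-7}\sigma^2/(mn\epsilon_1)\big)^{1/(4c)}.$$
With $c=0.8$ and $\sigma=1$, this covers the first $9\times10^6$ steps.

Without (M), divergence occurs for much smaller $\theta$.

**Theorem 5.2.** *Let $m,n\ge2$ and $L,\sigma>0$, and use constant decay with $mn\epsilon_1\le10^{-6}\theta^3\sigma^2$. There is a convex $f$ satisfying (A1), with $\min f=0$, and with the following property. For every $\delta\in(0,1)$ and every non-increasing schedule with $\sum_k\rho_k=\infty$, there are an oracle satisfying (S) and a point $X_1$ with $f(X_1)\le\sigma^2/L+K\rho_1\log(\mathrm e/\delta)$ such that, with probability at least $1-\delta$,*
$$\|\nabla f(X_k)\|=\theta^{3/2}\sigma/500\quad\text{for all }k,\qquad f(X_k)\to\infty.$$

One might blame these failures on noise variances that are far from rank one. The next result rules out that explanation.

**Theorem 5.3.** *Fix $\epsilon_1,L>0$ and constant decay with $\theta\in(0,1)$. For some $m$, there are a convex $f$ on $\mathbb R^{2\times m}$ satisfying (A1) and (A2), and additive centered Gaussian noise $\xi$ with non-singular covariance and $\operatorname{rank}\mathbb E[\xi\odot\xi]=1$, such that the following holds. For every $\delta\in(0,1)$ and every non-increasing schedule with $\sum_k\rho_k=\infty$, there is an initial point from which $f(X_k)\to\infty$ with probability at least $1-\delta$.*

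## 6 Matching convergence bounds

In this section we assume (A1), (A2), (S) and constant decay. Fix $\Delta>0$ with $f(X_1)-f^*\le\Delta$. Let $T\ge2$ and $\delta\in(0,1)$, and for a sufficiently large $K$ set
$$\rho_k=\frac{\rho_0}{\sqrt T},\qquad 0<\rho_0\le\frac1{K\sqrt{\log(\mathrm e/\delta)}}. \tag{2}$$

**Proposition 6.1.** *For every $\theta\in(0,1]$ and $\epsilon_1>0$, RMSProp satisfies $\min_{k\le T}\|\nabla f(X_k)\|^2\le K/(\rho_0\sqrt T)$ with probability at least $1-\delta$.*

**Theorem 6.2.** *There is $c_0=c_0(m,n)>0$ with the following property. Let $\epsilon_1\le\sigma^2$, and suppose that either*

*(a) $\theta\le c_0(\epsilon_1/\sigma^2)^{1/3}$, or*

*(b) (M) holds and $\theta\le c_0(\epsilon_1/\sigma^2)^{1/4}$.*

*Then Adafactor satisfies, with probability at least $1-\delta$,*
$$\min_{k\le T}\|\nabla f(X_k)\|^2\le\mathcal O\left(\frac{\Delta(\sigma+\sqrt{L\Delta})}{\rho_0\sqrt T}\right). \tag{3}$$

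*(c) If we assume only $\theta\le c_0$, then (3) holds with $\mathcal O(\theta^2\sigma^2)$ added to its right side.*

**Sharpness.** Part (a) is matched by Theorem 5.2. Part (b) is matched by Theorem 5.1(c), which also shows that the extra term in (c) is needed when $\epsilon_1$ is small. Both examples apply to the step-sizes (2) with an initial gap that stays bounded as $T\to\infty$.

**Comparison with [4].** Corollary 1 of [4] takes $\theta=1/T$ and allows any sub-Gaussian noise. Under (S), Theorem 6.2 allows a value of $\theta$ that does not depend on the horizon. Neither result assumes bounded gradients, and our thresholds do not involve the gradient size.

## 7 Summary of proof challenges and techniques

This section is informal.

**Challenge I. Obtaining a bias from symmetric noise.** The RMSProp map $G_k\mapsto U_k$ is odd and increasing in each entry, so its mean is a descent direction. The Adafactor map is odd, but it need not be monotone.

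**Solution.** With noise $\pm\begin{pmatrix}M&0\\1&1\end{pmatrix}$, the entries $(2,1)$ and $(2,2)$ share a row sum, while $p_{21}\asymp1$ and $p_{22}\asymp M$. A true gradient $B$ perturbs that row sum in step with the sign of the noise. The expected descent then behaves like
$$B_{21}^2+MB_{22}^2-\theta MB_{21}B_{22},$$
which is indefinite once $\theta^2M\gg1$. The regularizer permits $M\asymp\sigma/\sqrt{\epsilon_1}$, which gives the exponent $1/4$.

An irregular oracle can instead send one pulse into entry $(1,1)$. This multiplies $p_{22}$ by $\sqrt\theta M$ during a step that points uphill. Restoring the accumulators costs descent of order $1/\theta$, which gives the exponent $1/3$.

**Challenge II. Showing that nothing worse can happen.** A single step may have a large bias, so bounds on individual steps are too weak.

**Solution.** A large bias consumes an inverse accumulator such as $(R_iC_j)^{-1/2}$, and this can grow back only by a factor $1/\beta$ per step. We turn this observation into potential functions for the accumulators at a frozen iterate, in the spirit of the Poisson-equation method [1]. Under (M), the expected relative growth of an accumulator can itself serve as a potential. This rules out pulses and improves the exponent.

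## 8 Conclusion

Under symmetric bounded noise, RMSProp converges at every constant decay rate, whereas unclipped Adafactor can diverge on convex problems. We determined how close to one $\beta_2$ must be to prevent this, up to constants depending on the matrix shape.

**Limitations.** The dependence of the thresholds on $m,n$ is not determined. The upper bounds need bounded noise, and their admissible step-size depends on $\epsilon_1$ and $\theta$. The oracle in Theorem 5.2 is discontinuous and depends on the schedule, although Theorem 6.2(b) shows that some irregularity is necessary between the two thresholds. Constant clipping thresholds, momentum and relative step-sizes are not covered.

## References

[1] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[2] S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025.

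[3] S. Dereich and A. Jentzen. Convergence rates for the RMSprop optimizer with full control of the hyperparameters. arXiv:2608.30382, 2026.

[4] Y. Hong and J. Lin. Theoretical investigation of Adafactor for non-convex smooth optimization. *NeurIPS*, 2025.

[5] D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. *SIAM Journal on Optimization*, 2023.

[6] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824, 2026.

[7] D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

[8] S. Nguyen et al. Memory-efficient optimization with factorized Hamiltonian descent. arXiv:2406.09958, 2024.

[9] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

[10] S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

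[11] N. Shazeer and M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. *ICML*, 2018.

[12] T. Tieleman and G. Hinton. Lecture 6.5, RMSProp. *Neural Networks for Machine Learning*, 2012.

[13] Y. Wei, Y. He, S. Xie, B. Kong, and K. Yuan. PreFira: historical prescaling for subspace optimization. arXiv:2612.27732, 2026.

[14] M. Zaheer, S. Reddi, D. Sachan, S. Kale, and S. Kumar. Adaptive methods for nonconvex optimization. *NeurIPS*, 2018.

[15] X. Zhai, A. Kolesnikov, N. Houlsby, and L. Beyer. Scaling vision transformers. *CVPR*, 2022.

[16] Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

## A Proof detail for Section 5

### A.1 Preliminary

Multiplying $f$ and $g$ by $t>0$ and $\epsilon_1$ by $t^2$ leaves the iterates unchanged. Our constructions allow every $L$, so we may normalize $\sigma$ freely. Matrices of size $2\times2$ are padded with zeros when $m$ or $n$ is larger.

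Let $\phi$ be the Huber function, with $\phi(0)=0$ and $\phi'(y)=\max\{-1,\min\{1,y\}\}$. For $B\ne0$, set $\ell=L/\|B\|^2$ and
$$f_B(X)=\ell^{-1}\phi(\ell\langle B,X\rangle).$$
This function is convex, satisfies (A1), has minimum $0$, and has gradient $\phi'(\ell\langle B,X\rangle)B$.

### A.2 Technical lemmas

**Lemma A.1.** *Let $V'$ be a positive matrix, let $\theta'>0$, and put $U(H)=H\odot p(V'+\theta'H\odot H)$. With $p,R,C,S$ evaluated at $V'+\theta'H\odot H$, define*
$$Q(H)=\sum_{i,j}p_{ij}B_{ij}\left[B_{ij}+\theta'H_{ij}\left(\frac{\langle H,B\rangle}{S}-\frac{\langle H_i,B_i\rangle}{R_i}-\frac{\langle H^j,B^j\rangle}{C_j}\right)\right]. \tag{4}$$
*Then $|Q(H)|\le4\|B\|^2\max_{i,j}p_{ij}$, and for all $t$ and $\xi$,*
$$\frac12\langle B,U(tB+\xi)+U(tB-\xi)\rangle=\frac t2\int_{-1}^1Q(\xi+\tau tB)\,\mathrm d\tau. \tag{5}$$

*Proof.* Differentiating $\log p_{ij}$ shows that $Q(H)$ is the derivative of $\langle B,U(\cdot)\rangle$ at $H$ in direction $B$. Since $U$ is odd, (5) follows. For the bound, apply Cauchy–Schwarz with $\theta'\|H\|^2\le S$, $\theta'\|H_i\|^2\le R_i$ and $\theta'\|H^j\|^2\le C_j$. □

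The second part of the next lemma follows the classical argument for escape from unstable points [9].

**Lemma A.2.** *Let $y_{k+1}=y_k+\rho_kh_k$ with $0<\rho_k\le\bar\rho$, where $h_k$ is $\mathcal F_k$-measurable. Suppose that $0<\underline h\le|h_k|\le\overline h$ and, for some $\mu\in(0,\overline h]$,*
$$\operatorname{sgn}(y_k)\,\mathbb E[h_k\mid\mathcal F_{k-1}]\ge\mu\min\{1,|y_k|\}.$$

*(a) For $N'\ge N\ge1$, once $|y_k|\ge N'$, the conditional probability of a later visit to $[-N,N]$ is at most $e^{-\lambda(N'-N)}$, where $\lambda=\mu/(\bar\rho\,\overline h^2)$.*

*(b) If $\sum_k\rho_k=\infty$, then $|y_k|\to\infty$ almost surely.*

*Proof.* We have $|y_{k+1}|\ge|y_k|+\rho_k\operatorname{sgn}(y_k)h_k$, so $|y_k|$ is a submartingale. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $e^{-\lambda|y_k|}$ is a supermartingale while $|y_k|\ge1$. Optional stopping gives (a).

For (b), note that
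$$\mathbb E[y_{k+1}^2-y_k^2\mid\mathcal F_{k-1}]\ge2\mu\rho_k\min\{|y_k|,y_k^2\}+\underline h^2\rho_k^2. \tag{6}$$
Stop the process when it leaves a bounded interval. This shows that, almost surely on $\{\sup_k|y_k|<\infty\}$, the sequence $|y_k|$ converges and the right side of (6) is summable. On that event we therefore have $y_k\to0$ and $\sum_k\rho_k^2<\infty$.

Suppose then that $\sum_k\rho_k^2<\infty$. Fix $k$, and put
$$s^2=\sum_{j\ge k}\rho_j^2,\qquad\tau=\inf\{j\ge k:|y_j|\ge2\overline hs\},\qquad\pi=\mathbb P(\tau=\infty\mid\mathcal F_{k-1}).$$
If $\tau>k$, the stopped process is bounded by $3\overline hs$, and it tends to zero on $\{\tau=\infty\}$. Summing (6) gives $\underline h^2s^2\pi\le9\overline h^2s^2(1-\pi)$. Hence $1-\pi\ge\underline h^2/(10\overline h^2)$, which also holds when $\tau=k$.

After time $\tau$, the value $|y_j|$ is at least $2\overline hs$ plus a martingale of variance at most $\overline h^2s^2$. By Chebyshev's inequality, it then tends to zero with conditional probability at most $1/4$. Thus $\mathbb P(y_j\not\to0\mid\mathcal F_{k-1})$ is bounded below uniformly in $k$. Lévy's zero–one law gives $y_j\not\to0$ almost surely.

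In all cases, then, $\sup_k|y_k|=\infty$ almost surely. Apply (a) and let $N'\to\infty$. □

**Lemma A.3.** *Suppose a run on the linear function $\langle B,X\rangle$ satisfies $\sum_{k\le t}(\langle B,U_k\rangle+\mu)\le N$ for all $t\ge0$, where $\mu>0$. Let the step-sizes be non-increasing and non-summable, and let $\langle B,X_1\rangle=1/\ell+\rho_1N$. Then the run on $f_B$ with the same noise is identical, $\nabla f_B(X_k)=B$ for all $k$, and $f_B(X_k)\to\infty$. Moreover, $f_B(X_1)=\|B\|^2/(2L)+\rho_1N$.*

*Proof.* Summation by parts gives $\sum_{k\le t}\rho_k(\langle B,U_k\rangle+\mu)\le\rho_1N$. Hence $\langle B,X_{t+1}\rangle\ge1/\ell+\mu\sum_{k\le t}\rho_k$. The run therefore stays in the region where $\nabla f_B=B$, and the claims follow. □

### A.3 Proof of Theorem 5.1

Set $\alpha=\theta/16$, $M=\alpha^{-2}$, $\gamma=1/100$, and
$$A=\begin{pmatrix}M&0\\1&1\end{pmatrix},\qquad B=\gamma\begin{pmatrix}\alpha M&0\\1&\alpha\end{pmatrix},\qquad f=f_B.$$
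Normalize $\sigma^2=M^2+2$. Then $mn\epsilon_1\le1/100$ and $\theta\sigma/2000\le\|B\|\le\sigma/100$.

**Step 1: The accumulators.** Every stochastic gradient equals $\pm H$, where $H=A+\tau B$ and $|\tau|\le1$. On the support of $A$, we have $H_{ij}/A_{ij}\in[0.99,1.01]$.

Let $\omega_k=1-\prod_{l\le k}\beta_{2,l}\in[1/2,1]$. Then $V_k/\omega_k$ is a convex combination of the matrices $G_l\odot G_l+\epsilon_1\mathbf 1$. At the steps considered in (a), its last weight is some $\theta'\in[\theta,1]$. Since $p(V_k)=\omega_k^{-1/2}p(V_k/\omega_k)$, we apply Lemma A.1 to $V_k/\omega_k$.

For every $H$ as above, the sums $R_1,R_2,C_1,C_2,S$ lie between $0.98$ and $1.04$ times $M^2,2,M^2,1,M^2$, respectively. Therefore
$$p_{11}\le1.05/M,\qquad p_{21}\le0.74,\qquad0.67M\le p_{22}\le0.74M.$$

**Step 2: The drift.** All entries of $H$ and $B$ are non-negative, so we may discard all but one of the negative terms in (4). Using $\alpha^2M=1$ and $\alpha\le1/16$, we get
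$$\sum p_{ij}B_{ij}^2\le2.53\gamma^2,\qquad\frac{\langle H,B\rangle}{S}\le1.04\gamma\alpha,\qquad\sum p_{ij}B_{ij}H_{ij}\le\frac{1.9\gamma}{\alpha}.$$
The negative term that we keep has size
$$\theta'p_{22}B_{22}H_{22}\frac{H_{21}B_{21}}{R_2}\ge\frac{0.67\cdot0.98}{2.08}\,\theta M\alpha\gamma^2\ge5\gamma^2.$$
Hence $Q(H)\le(2.53+2-5)\gamma^2\le-0.4\gamma^2$. With $y_k=\ell\langle B,X_k\rangle$, identity (5) gives
$$\mathbb E[\langle B,U_k\rangle\mid\mathcal F_{k-1}]=-\kappa_k\phi'(y_k)\quad\text{for some }\kappa_k\ge0.4\gamma^2. \tag{7}$$

**Step 3: Conclusion.** Convexity gives $f(X_{k+1})\ge f(X_k)-\rho_k\phi'(y_k)\langle B,U_k\rangle$. Together with (7), this proves (a).

The three nonzero terms of $\langle B,U_k\rangle$ have the same sign. By Step 1, $h_k=-\ell\langle B,U_k\rangle$ is therefore bounded above and away from zero in absolute value. Lemma A.2(b) proves (b). Lemma A.2(a), with $y_1=2$ and $N=1$, proves (c).

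Finally, Steps 1 and 2 do not depend on how earlier iterates were moved, and $\|U_k\|\le K$. If $d_k\to\infty$, clipping is inactive after a deterministic time, and we apply Lemma A.2(b) from that time. □

### A.4 Proof of Theorem 5.2

Normalize $\sigma=500\theta^{-3/2}$, so that $mn\epsilon_1\le1/4$. Set $B=E_{22}$, $f=f_B$, $M=400\theta^{-3/2}$ and $a=5\theta^{-1/2}$. Let $J\ge0$ be the largest integer with $\beta^J\theta M^2\ge1$, where $0^0=1$.

We first run Adafactor on the linear function $X_{22}$ with noise $Z_k(A_k+t_kE_{12})$. Here $Z_k$ is a uniform sign, and $t_k\in(0,1/2]$ is chosen in Step 4. Let $A_1=0$, and from $k=2$ repeat the following cycle of length $J+2$:

- one *pulse*, $A_k=ME_{11}+aE_{22}$;
- one *reset*, $A_k=(M+1)E_{22}$;
- $J$ *quiet* steps, $A_k=0$.

The noise has norm at most $\sigma$. The terms $\epsilon_1$ and $t_k^2$ together contribute at most $1/2$ to $S$. For $k\ge2$, formula (4) reads
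$$Q(H)=p_{22}\big(1+\theta H_{22}^2(S^{-1}-R_2^{-1}-C_2^{-1})\big)\le p_{22},$$
and (5) averages it over $H=A_k+t_kE_{12}+\tau E_{22}$ with $|\tau|\le1$.

**Step 1: Pulses.** Here $\theta H_{22}^2\in[16,36]$ and $S\ge\theta M^2\ge160000$. The pulse and reset of the $i$-th preceding cycle contribute at most
$$1.1\,\theta M^2\beta^{i(J+1)}\le1.1(\theta M^2)^{1-i}$$
to $R_2$ and to $C_2$. These contributions total at most $2$. The first step and the quiet steps contribute at most $1$. Thus $R_2,C_2\le\theta H_{22}^2+4\le40$, and
$$Q(H)\le p_{22}(1+0.1-1.6)\le-\frac{\sqrt\theta M}{80}=-\frac5\theta.$$

**Step 2: The other steps.** Each earlier pulse is followed by a reset of at least the same size and weight. Also $V_{22}\ge1/2$, because every realized $(2,2)$ gradient has modulus at least $1$. Hence $S\le2V_{22}+1/2\le3V_{22}$, and $p_{22}\le2/\sqrt{V_{22}}$. These bounds also hold for every $H$ in the average at a reset, where $H_{22}\ge M$.

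At $j$ steps after a reset, $0\le j\le J$, we have $V_{22}\ge\beta^j\theta M^2$, and so $p_{22}\le2\beta^{(J-j)/2}$. This bounds the conditional mean of $(U_k)_{22}$: at the reset because $Q\le p_{22}$, and at quiet steps because $(U_k)_{22}=p_{22}$. These bounds sum to at most $2/(1-\sqrt\beta)\le4/\theta$ over a cycle. At $k=1$, we have $(U_1)_{22}\le3$.

**Step 3: Divergence.** Put $\mu=1/(2\theta(J+2))$. Every cycle starts with its pulse, so Steps 1 and 2 give
$$\sum_{k\le t}\mathbb E[(U_k)_{22}\mid\mathcal F_{k-1}]\le3-2\mu(t-1).$$
Since $|(U_k)_{22}|\le K$, Hoeffding's lemma and Ville's inequality apply. With probability at least $1-\delta$, the corresponding martingale stays below $\mu t+K\log(1/\delta)$ for all $t$. Lemma A.3 then applies with $N=K\log(\mathrm e/\delta)$, and $\|B\|=\theta^{3/2}\sigma/500$.

**Step 4: Removing the dependence on time.** Take $(X_1)_{12}=0$, and let $\mathcal X_k$ be the finite set of possible values of $(X_k)_{12}$ in the linear run. Step $k$ changes this entry by a nonzero amount of modulus at most $K\rho_kt_k$.

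Choose $t_k$ inductively so that this bound is smaller than every gap between distinct points of $\mathcal X_1\cup\dots\cup\mathcal X_k$. Then the sets $\mathcal X_k$ are pairwise disjoint. Define
$$g(X,Z)=\nabla f(X)+Z(A_k+t_kE_{12})\quad\text{if }X_{12}\in\mathcal X_k,$$
and $g(X,Z)=\nabla f(X)$ otherwise. This oracle is measurable, satisfies (S), and reproduces the linear run on the event of Step 3. □

### A.5 Proof of Theorem 5.3

For an integer $N$, let $m=N^4+1$, and let $a=(N^2,1,\dots,1)$ and $v=(N^3,1,\dots,1)$ be vectors in $\mathbb R^m$. Let $A$ have rows $a,a$, and let $B$ have rows $v,-v$. For $t>0$, take
$$\xi=A\odot(z\mathbf 1+t\,\Xi),$$
where $z$ and the entries of $\Xi$ are independent standard Gaussians. The covariance is non-singular, and $\mathbb E[\xi\odot\xi]=(1+t^2)A\odot A$ has rank one.

**Step 1: The stationary drift.** Consider $G_k=\gamma B+\xi_k$ for $k\in\mathbb Z$, with the stationary accumulator $V_k^{\rm st}=\epsilon_1\mathbf 1+\theta\sum_{j\ge0}\beta^jG_{k-j}\odot G_{k-j}$ and the corresponding updates $U_k^{\rm st}$.

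By Lemma A.1, $|Q|\le4\|B\|^2\sqrt S/\epsilon_1$. Identity (5) and dominated convergence show that, as $(\gamma,t)\to0$,
$$\gamma^{-1}\mathbb E\langle B,U_0^{\rm st}\rangle\to\mathbb EQ(z_0A).$$
On the right, $Q$ is evaluated at the accumulator $\nu A\odot A+\epsilon_1\mathbf 1$, where $\nu=\theta\sum_{j\ge0}\beta^jz_{-j}^2$.

At this accumulator, $p_{ij}=\mathcal O(\nu^{-1/2})$ uniformly in $\epsilon_1$. Also $\mathbb E\nu^{-1/2}<\infty$, since $\nu\ge\theta\beta(z_0^2+z_{-1}^2)$. We may therefore let $\epsilon_1\to0$ under the expectation, where $p_{ij}\to\nu^{-1/2}/a_j$. The column terms and the $S$ term of (4) vanish, since $\langle A^j,B^j\rangle=0$. The limit is
$$2\sum_j\frac{v_j^2}{a_j}\,\mathbb E\nu^{-1/2}-\frac{2\langle a,v\rangle\sum_jv_j}{\|a\|^2}\,\theta\,\mathbb E[z_0^2\nu^{-3/2}]\le4N^4\,\mathbb E\nu^{-1/2}-N^5\theta\,\mathbb E[z_0^2\nu^{-3/2}].$$
This is negative for large $N$. Fix such an $N$, then a small $\epsilon_1$, and then small $\gamma,t>0$, so that $\mathbb E\langle\gamma B,U_0^{\rm st}\rangle=-2\mu<0$. Rescaling gives the prescribed $\epsilon_1$.

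**Step 2: The actual run.** On the linear function $\langle\gamma B,X\rangle$, we have $V_k-V_k^{\rm st}=\beta^{k-1}(V_1-V_1^{\rm st})$. All accumulator entries are at least $\epsilon_1/2$, so the ratios $p_{ij}(V_k)/p_{ij}(V_k^{\rm st})$ tend to one geometrically. The ergodic theorem then gives $k^{-1}\sum_{l\le k}\langle\gamma B,U_l\rangle\to-2\mu$ almost surely.

Hence $\sup_k\sum_{l\le k}(\langle\gamma B,U_l\rangle+\mu)$ is almost surely finite. Apply Lemma A.3 to $f_{\gamma B}$, using a non-negative $(1-\delta)$-quantile of this supremum as the bound. □

## B Proof detail for Section 6

### B.1 Preliminary

A *state* is a pair $(X,V)$, which at step $k\ge2$ is $(X_k,V_{k-1})$. Put $\bar G=\nabla f(X)$ and
$$\Lambda=\|\bar G\|+2\sigma+\sqrt{mn\epsilon_1}.$$
The state is *admissible* if all $V_{ij}\ge\epsilon_1/2$ and $S\le\Lambda^2$.

Let $G^\pm=\bar G\pm\xi$ and $V^\pm=\beta V+\theta(G^\pm\odot G^\pm+\epsilon_1\mathbf 1)$. A superscript $\pm$ on a function of the state denotes its value at $(X,V^\pm)$, and a star denotes the larger of the two values. Expectations are over $\xi$ with the state fixed. By (S), we have $\mathbb EF^*\le2\mathbb EF^+$ whenever $F\ge0$. At admissible states,
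$$S^\pm\le\beta S+\theta(\Lambda-\sigma)^2\le(\Lambda-\theta\sigma/2)^2. \tag{8}$$

**Potentials.** Call $\Psi(X,V)$ *regular* if it is bounded, and Lipschitz in $X$ uniformly in $V$, on every set on which $\|\nabla f(X)\|$ and $V$ are bounded and all $V_{ij}\ge\epsilon_1/2$. Write $F\preceq F'$ if there is a regular $\Psi$ such that
$$F\le F'+\Psi-\mathbb E\Psi^+\quad\text{at all admissible states}.$$
This relation is transitive and additive. It is preserved under multiplication by non-negative locally Lipschitz functions of $\bar G$. For regular $\Psi$, both $\Psi\preceq\mathbb E\Psi^+$ and $\mathbb E\Psi^+\preceq\Psi$ hold. The bounds and Lipschitz constants of all potentials used below depend only on the parameters allowed in $K$.

Let $D=\mathbb E\langle\bar G,U^+\rangle$ be the expected descent, where $U^+$ is the update computed from $G^+$ and $V^+$.

**Lemma B.1.** *Suppose that $\mathcal H\preceq D$ and that (2) holds. With probability at least $1-\delta$, there is a step $k\in[2,T]$ whose state is admissible and satisfies $\|\nabla f(X_k)\|^2\le4L\Delta$ and $\mathcal H_k\le4\Delta/(\rho_0\sqrt T)$.*

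*Proof.* Write $\rho=\rho_0/\sqrt T$. Let $\tau$ be the first $k\ge2$ with $f(X_k)-f^*>2\Delta$ or $\mathcal H_k<0$. For $k<\tau$, we have $\|\nabla f(X_k)\|^2\le2L(f(X_k)-f^*)\le4L\Delta$, and hence $\|U_k\|\le K$.

By (2), each such step changes $\Lambda$ by at most $\theta\sigma/2$. Since $\sqrt{S(V_1)}\le\Lambda(X_1)-\sigma$, inequality (8) shows that the states are admissible for $2\le k\le\tau$.

Let $\Psi$ be the potential in $\mathcal H\preceq D$, and put $\Psi_k=\Psi(X_k,V_{k-1})$. For $2\le k<\tau$,
$$\zeta_k=D_k-\langle\nabla f(X_k),U_k\rangle+\Psi(X_k,V_k)-\mathbb E[\Psi(X_k,V_k)\mid\mathcal F_{k-1}]$$
is a martingale difference bounded by $K$. Also $|\Psi(X_k,V_k)-\Psi_{k+1}|\le K\rho$. Smoothness now gives
$$f(X_{k+1})\le f(X_k)-\rho\mathcal H_k+\rho(\Psi_k-\Psi_{k+1})+\rho\zeta_k+K\rho^2.$$
The first step changes $f$ by at most $K\rho$. Apply the maximal Azuma inequality to the stopped martingale. With probability at least $1-\delta$, for all $t\le T$ with $t<\tau$,
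$$f(X_{t+1})+\rho\sum_{k=2}^t\mathcal H_k\le f(X_1)+K\left(\rho+\rho_0^2+\rho_0\sqrt{\log(1/\delta)}\right)\le f(X_1)+\Delta.$$
If $\tau\le T$, this shows that $f(X_\tau)-f^*\le2\Delta$. Then $\mathcal H_\tau<0$, and we take $k=\tau$. Otherwise $\sum_{k=2}^T\mathcal H_k\le2\Delta/\rho$, and we take the smallest term. □

### B.2 Proof of Proposition 6.1

Each entry of the RMSProp update is the odd function $t\mapsto t/\sqrt{v+\theta t^2}$ of the corresponding gradient entry, where $v=\beta V_{ij}+\theta\epsilon_1\ge\epsilon_1/2$. Its derivative is $v/(v+\theta t^2)^{3/2}$. By (8), this is at least $\epsilon_1/(2\Lambda^3)$ for $|t|\le\max_\pm|G_{ij}^\pm|$.

Pairing $\xi$ with $-\xi$ and using the mean value theorem gives $D\ge\epsilon_1\|\bar G\|^2/(2\Lambda^3)$. Apply Lemma B.1. □

### B.3 Technical lemmas for Adafactor

From now on, assume $\theta\le1/12$. Fix an entry $(i,j)$ and suppress its indices:
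$$R=R_i,\quad C=C_j,\quad s=\sqrt S,\quad w=(RC)^{-1/2},\quad p=sw,\quad a=|\bar G_{ij}|,\quad b=\|\bar G_i\|.$$
Let $\Gamma=\sum_{i,j}p_{ij}\bar G_{ij}^2$. Since $p_{ij}\ge\max\{R_i^{-1/2},C_j^{-1/2}\}\ge1/s$,
$$a^2p\le\Gamma,\qquad b^2R^{-1/2}\le\Gamma,\qquad\|\bar G\|^2/s\le\Gamma. \tag{9}$$

The shares of the new sample in the three accumulators are
$$x^\pm=1-\beta R/R^\pm,\qquad y^\pm=1-\beta C/C^\pm,\qquad z^\pm=1-\beta S/S^\pm.$$
Let $\bar x,\bar y,\bar z$ be their means, and $x^*,y^*,z^*$ their maxima over the two signs. The maxima $x^*$ and $R^*$ occur at the same sign. The parallelogram law therefore gives
$$\theta(b^2+\|\xi_i\|^2)\le x^*R^*, \tag{10}$$
and the same holds for the column and for the whole matrix.

**Lemma B.2.** *Let $F=R^{-\alpha_1}C^{-\alpha_2}S^{-\alpha_3}$, where each $\alpha_l\in[0,1]$ and $\alpha=\sum_l\alpha_l\le3/2$. Then each of $\alpha_1F\bar x$, $\alpha_2F\bar y$ and $\alpha_3F\bar z$ is $\preceq\frac32\theta F$.*

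*Proof.* We have $\beta^\alpha F^+\le F(1-x^+)^{\alpha_1}\le F(1-\alpha_1x^+)$. Hence
$$\alpha_1F\bar x\le F-\beta^\alpha\mathbb EF^+\preceq(1-\beta^\alpha)F\le\tfrac32\theta F.$$
The other two cases are identical. □

The bias caused by the row sum is measured by
$$\mathcal R=p^*\left(a^2x^*+\frac{ab\,\theta|\xi_{ij}|\,\|\xi_i\|}{R^*}\right)\le2ab\,p^*x^*, \tag{11}$$
where the inequality uses (10) and $a\le b$. Define $\mathcal C$ by exchanging rows and columns.

**Lemma B.3.** $(1-\mathcal O(\theta))\Gamma-2\sum_{i,j}\mathbb E(\mathcal R+\mathcal C)\preceq D$.

*Proof.* By symmetry of the noise,
$$D\ge\sum_{i,j}\Big(a^2\mathbb Ep^+-\tfrac12\mathbb E\big[a|\xi_{ij}||p^+-p^-|\big]\Big),$$
and $\Gamma\preceq\sum_{i,j}a^2\mathbb Ep^+$. Let $w_*=\min_\pm w^\pm$. Splitting the difference of the products $s^\pm w^\pm$ gives
$$|p^+-p^-|\le p^*\left(1-\frac{w_*}{w^*}\right)+w_*|s^+-s^-|\le p^*\left(\frac{|R^+-R^-|}{R^*}+\frac{|C^+-C^-|}{C^*}\right)+w_*\frac{|S^+-S^-|}{s^*}.$$
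Here $|R^+-R^-|\le4\theta b\|\xi_i\|$, with corresponding bounds for $C$ and $S$.

For one of the two signs, $|G_{ij}^\pm|\ge|\xi_{ij}|$. Using that sign gives $\theta\xi_{ij}^2w_*\le\sqrt{x^*y^*}\le(x^*+y^*)/2$. Also $\theta\|\xi\|^2\le z^*S^*$, $s^*w_*\le p^*$ and $s^*\ge s/\sqrt2$. Young's inequality yields
$$a|\xi_{ij}|w_*\frac{|S^+-S^-|}{s^*}\le4a\|\bar G\|\sqrt{\frac{w_*(x^*+y^*)z^*}{2}}\le a^2p^*(x^*+y^*)+\frac{3\|\bar G\|^2z^*}{s}.$$
Therefore $a|\xi_{ij}||p^+-p^-|\le4\mathcal R+4\mathcal C+3\|\bar G\|^2z^*/s$. By Lemma B.2 and (9), the mean of the last term is $\preceq\mathcal O(\theta)\Gamma$. □

### B.4 Three bounds on the bias

**Proposition B.4.** *For every $\eta\in(0,1/2]$, the following bounds hold for $\mathcal R$, and likewise for $\mathcal C$.*

*(a) $\mathbb E\mathcal R\preceq\mathcal O\big(\eta+\theta^{3/2}\Lambda/(\eta\sqrt{\epsilon_1})\big)\Gamma$.*

*(b) Under (M), $\mathbb E\mathcal R\preceq\mathcal O\big(\eta+\theta^2\Lambda/(\eta\sqrt{\epsilon_1})\big)\Gamma$.*

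*(c) $\mathbb E\mathcal R\preceq\mathcal O(\eta)\Gamma+\mathcal O(\theta^2\Lambda^2/\eta)/s$.*

*Proof of (a).* Put
$$\hat S=\beta S+\theta\Lambda^2\ge S^\pm,\qquad\lambda=\sqrt\theta\Lambda/\eta,\qquad h(t)=(t-\lambda^2)_+/\lambda.$$
Since $p^*\le2w\sqrt{\hat S}$, inequality (11) and Young's inequality with $a\le b$ give
$$\mathbb E\mathcal R\le8ab\sqrt{\hat S}\,w\bar x\le8\big(\lambda b^2+a^2h(\hat S)\big)w\bar x.$$
For the first term, use Lemma B.2, the bound $w\le\sqrt{2/\epsilon_1}\,R^{-1/2}$, and (9):
$$\lambda b^2w\bar x\preceq3\theta\lambda b^2w\le\mathcal O\big(\theta^{3/2}\Lambda/(\eta\sqrt{\epsilon_1})\big)\Gamma.$$
For the second term, use the regular potential $h(S)w$. Since $h(S^+)\le h(\hat S)$ and $\beta w^+\le w(1-x^+/2)$,
$$\tfrac12h(\hat S)w\bar x\le h(\hat S)w-\beta\,\mathbb E[h(S^+)w^+]\preceq\big(h(\hat S)-\beta h(S)\big)w.$$
The last bracket is at most $\theta\Lambda^2/\lambda=\eta^2\lambda$. It is positive only if $\hat S>\lambda^2$, which forces $S\ge(1-\eta^2)\lambda^2$ and hence $\lambda\le2s$. Thus $a^2h(\hat S)w\bar x\preceq4\eta^2a^2p\le2\eta\Gamma$. □

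*Proof of (b).* Put $q=\bar x+\bar y$, $I^\pm=(s^\pm-\sqrt\beta s)w^\pm$ and $\bar I=\mathbb EI^+$. Both $q$ and $\bar I$ are means of smooth functions of $(g(X,Z),V)$, so they are regular under (M). We have
$$p^\pm=\beta^{-1/2}p\sqrt{(1-x^\pm)(1-y^\pm)}+I^\pm. \tag{12}$$
This gives $\mathbb Ep^+\ge p(1-q)+\bar I$, and hence $\bar I\preceq pq$. It also gives
$$\mathbb E[p^*x^*]\le4p\bar x+2\bar I\preceq6pq. \tag{13}$$
We show that $pq\preceq23\theta p$.

**Step 1: Evolution of $q$ and $\bar I$.** Let $Y=\theta(\|G_i^+\|^2+m\epsilon_1)$, let $Y'$ be an independent copy, and put $t=\beta R$. Then $\bar x=\mathbb E[Y/(t+Y)]$ and $R^+=t+Y$. Consequently,
$$\beta\,\bar x(X,V^+)\le\mathbb E_{Y'}\frac{Y'}{t+Y+Y'}\le\bar x.$$
Symmetrizing in $Y$ and $Y'$ gives
$$\bar x-\mathbb E\frac{Y'}{t+Y+Y'}=\frac12\mathbb E\frac{YY'(2t+Y+Y')}{(t+Y)(t+Y')(t+Y+Y')}\ge\frac{\bar x^2}{2}.$$
The same holds for $\bar y$. Therefore
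$$\beta q^+\le q,\qquad\beta\,\mathbb Eq^+\le q-q^2/4. \tag{14}$$
Next write $s^+-\sqrt\beta s=(S^+-\beta S)/(s^++\sqrt\beta s)$, whose numerator does not depend on $V$. This shows that $\bar I$ is decreasing in each of $R,C,S$. It also shows that multiplying all three by $\beta$ increases $\bar I$ by a factor of at most $\beta^{-3/2}$. Hence $\bar I(X,V^+)\le\beta^{-3/2}\bar I$.

**Step 2: Two potentials.** For $F\ge0$ and $\kappa>0$, the inequality $2\kappa q\le q^2+\kappa^2$ shows that
$$Fq^2\preceq\kappa Fq\quad\Longrightarrow\quad Fq\preceq\kappa F. \tag{15}$$
By Step 1, $\beta^{5/2}\mathbb E(\bar Iq)^+\le\bar I(q-q^2/4)$. Thus $\bar Iq^2\preceq10\theta\bar Iq$, and (15) gives $\bar Iq\preceq10\theta\bar I\preceq10\theta pq$.

By (12), (14) and the AM–GM inequality,
$$\beta^{3/2}\mathbb E(pq)^+\le q\big(p(1-q/2)+\bar I\big).$$
Hence $\frac12pq^2\preceq\frac32\theta pq+\bar Iq\preceq\frac{23}2\theta pq$. Applying (15) again gives $pq\preceq23\theta p$.

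**Step 3: Conclusion.** By (11) and (13), $\mathbb E\mathcal R\preceq\mathcal O(\theta)abp$. Finally,
$$\theta abp\le\eta a^2p+\theta^2b^2p/(4\eta),\qquad p\le\Lambda\sqrt{2/\epsilon_1}\,R^{-1/2},$$
and (9) completes the proof. □

*Proof of (c).* Let $\circ$ be a sign at which $p^*$ is attained, and put $u=R^{-3/4}C^{-1/4}$. We have $|\xi_{ij}|\le a+|G_{ij}^\circ|$ and $\theta(G_{ij}^\circ)^2\le\min\{x^*R^*,y^*C^\circ\}$. With (10), this gives
$$\frac{b\,\theta|\xi_{ij}|\,\|\xi_i\|}{R^*}\le ax^*+b(x^*+y^*)\left(\frac{C^\circ}{R^\circ}\right)^{1/4}.$$
Since $p^*\le\Lambda(R^\circ C^\circ)^{-1/2}$, it follows that
$$\mathcal R\le4\Lambda a^2wx^*+2\Lambda abu(x^*+y^*).$$
Lemma B.2 yields $\mathbb E\mathcal R\preceq\mathcal O(\theta\Lambda)(a^2w+abu)$.

The term $a^2w$ is at most the geometric mean of $abu$ and its column counterpart, so it suffices to bound $abu$. With $v=b^2/R$, we have $abu=\sqrt{a^2p\cdot v/s}$, and so
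$$\theta\Lambda abu\le\eta\Gamma+\frac{\theta^2\Lambda^2}{4\eta}\cdot\frac vs.$$
It remains to prove $v/s\preceq24/s$. For one sign, $\|G_i^\pm\|\ge b$. Hence
$$\bar x\ge\tfrac12\mathbb Ex^*\ge\frac{\theta v}{2(1+\theta v)}\ge\tfrac14\min\{1,\theta v\}.$$
Thus $\bar x\ge3\theta$ whenever $v\ge12$, which means that $v\le12+v\bar x/(3\theta)$ at every state. Lemma B.2 with $F=1/(Rs)$ gives $v\bar x/s\preceq\frac32\theta v/s$. Therefore $v/s\preceq12/s+v/(2s)$, as required. □

### B.5 Proof of Theorem 6.2

Choose $\eta$ small, and then $c_0$ small, both depending only on $m,n$. Since $\epsilon_1\le\sigma^2$, all three cases have $\theta\le c_0$ and $\Lambda\le\|\bar G\|+\mathcal O(\sigma)$.

Lemma B.3 and Proposition B.4(c) give $\frac12\Gamma-\mathcal O(\theta^2\Lambda^2)/s\preceq D$. By (9), for some $c_1=c_1(m,n)$,
$$\frac{\|\bar G\|^2/4-c_1\theta^2\sigma^2}{s}\preceq D. \tag{16}$$
Apply Lemma B.1. At the step it provides, $s\le\Lambda=\mathcal O(\sigma+\sqrt{L\Delta})$. This proves part (c).

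For parts (a) and (b), let $e=3/2$ and $e=2$, respectively. Lemma B.3 and the corresponding part of Proposition B.4 give
$$\left(\frac12-\mathcal O\left(\frac{\theta^e\Lambda}{\sqrt{\epsilon_1}}\right)\right)\Gamma\preceq D. \tag{17}$$
In each case, the hypothesis reads $\theta^e\sigma/\sqrt{\epsilon_1}\le c_0^e$. For small $c_0$, the left side of (17) is therefore at least $\|\bar G\|^2/(8s)$ when $\|\bar G\|\le2\sigma$. The left side of (16) is at least the same quantity when $\|\bar G\|\ge\sigma$.

Let $\chi=\min\{1,(2-\|\bar G\|/\sigma)_+\}$, which is a Lipschitz function of $\bar G$. Multiply (17) by $\chi$, multiply (16) by $1-\chi$, and add. This gives $\|\bar G\|^2/(8s)\preceq D$, and Lemma B.1 yields (3). □
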